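# How Slowly Stickiness Can Decay in Multi-component Matching Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-component matching queue assembles a product as soon as one perishable component of each of $K$ categories is present, so some queue is always empty. Xie derived its heavy traffic limit, observed numerically that the fraction of time a given queue is empty decreases with $K$, and left the rate open. We determine this rate for the long-run fraction $p_i$. Suppose the diffusion coefficients are equal, the abandonment rates $\delta_j$ lie in a fixed interval $[\delta_-,\delta_+]\subset(0,\infty)$, and the drifts are $o(\sqrt{\log K})$. We give a formula for $p_i$ whose relative error vanishes uniformly in $i$ as $K\to\infty$. It implies $K^{-\delta_+/\delta_i-o(1)}\le p_i\le K^{-\delta_-/\delta_i+o(1)}$, and examples attain both bounds. The formula also holds for the Markovian queue with arrival rates $n+\beta_j\sqrt n$ when $\log K=o(n^{1/5})$. For one exceptional category among identical ones, we find the exact exponent in the limiting model for any variance and any nonnegative drift of order $\sqrt{\log K}$. This shows that the assumptions on variances and drifts cannot be dropped.

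## 1 Introduction

Components of $K\ge2$ categories arrive at an assembly station and wait in separate queues, where they may perish. Whenever all queues are nonempty, one component of each category leaves at once. For Poisson arrivals, exponential lifetimes and fixed $K$, Xie [1] proved that the diffusion-scaled queue lengths converge in heavy traffic to the solution of a coupled stochastic integral equation. Unlike a reflected Brownian motion, each coordinate of this limit spends a positive fraction of time at zero. Following [1], we call this *stickiness*.

### 1.1 Motivation

The empty queue is the one holding up production. The long-run fraction $p_i$ of time that queue $i$ is empty therefore measures how often supplier $i$ is the bottleneck.

Finite-horizon simulations in [1, Section 6, Example 2] show stickiness decreasing as categories are added. The speed of this decrease is left open there, and the drifts are suggested as the dominant factor. Since $\sum_ip_i=1$, one might hope to improve the observation to $p_i=O(1/K)$, or at least to $p_i=O(K^{-c})$ with an absolute constant $c>0$. We show that neither bound holds, and we find the bounds that do.

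### 1.2 Contributions

In (i)–(iii) the diffusion coefficients are equal, the abandonment rates lie in a fixed interval $[\delta_-,\delta_+]\subset(0,\infty)$, the drifts $\beta_j$ are $o(\sqrt{\log K})$, and $K\to\infty$.

(i) We find every $p_i$ up to a factor $1+o(1)$, in terms of the root of one scalar equation (Theorem 3).

(ii) The slowest possible decay is $K^{-\delta_-/\delta_++o(1)}$ and the fastest is $K^{-\delta_+/\delta_-+o(1)}$ (Corollary 4). The exponent of each $p_i$ is set by the abandonment rates. Drifts contribute only a factor $K^{o(1)}$.

(iii) The same formula holds for the Markovian queue with arrival rates $n+\beta_j\sqrt n$, provided $\log K=o(n^{1/5})$ (Theorem 9).

(iv) For one exceptional category among identical ones, we compute the exact exponent in the limiting model for any variance and any nonnegative drift of order $\sqrt{\log K}$ (Theorem 8). The formula in (i) can then fail by a power of $K$. In particular, if this category perishes faster than the others, its stickiness has a polynomial lower bound even when its supply has no noise.

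### 1.3 Literature Review

For $K=2$ the model is a double-ended queue with a one-dimensional state. Liu, Gong and Kulkarni [2] studied its diffusion limit and steady state, and Kohlenberg and Gurvich [3] obtained non-asymptotic laws for its loss. For general fixed $K$, Xie and Figueroa-López [4] treated the heavy traffic limit with buffers. We know of no earlier estimate of stickiness for large $K$ with unequal abandonment rates.

With equal abandonment rates, the problem reduces to locating the smallest of independent Gaussian variables. This is the winner problem studied by Davydov and Rotar [5], and for heterogeneous Gaussian groups by Zhang, Miao and Mao [6]. Extremes of independent diffusions go back to Brown and Resnick [7]. With unequal rates the reduction fails, because the past of the matching process affects different queues differently.

The closest work on assembly systems concerns fork-join queues with many identical servers and no abandonment. Meijer et al. [8] analyzed the largest backlog through extreme-value theory, and Schol, Vlasiou and Zwart [9] found its tail asymptotics. There the common input is exogenous, whereas here the queues generate it.

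We borrow three familiar devices: the oscillation seminorm used for consensus dynamics, the leave-one-out or cavity method, and the corrector method from averaging theory.

### 1.4 Organization

Section 2 sets up the model. Section 3 states and proves the decay law. Section 4 shows where the law fails, and Section 5 transfers it to the queueing system. Section 6 concludes. The remaining proofs are in Appendix A.

**Notation.** We write $\bar\Phi$ for the standard normal tail, $\gamma$ for Euler's constant, $\|\cdot\|_m$ for the $L^m$ norm, and $\mathbf 1=(1,\dots,1)$. For $x\in\mathbb R^K$, let $\operatorname{osc}x=\max x-\min x$, and let $\operatorname{gap}x$ be the distance from $0$ to $[\min x,\max x]$. Then $|x|_\infty\le\operatorname{osc}x+\operatorname{gap}x$. For every nonempty index set $A$,
$$\min_Ax-\min_Ay\in[\min(x-y),\max(x-y)],\quad\text{so}\quad \operatorname{gap}(x-y)\le|\min_Ax-\min_Ay|.\tag{1}$$
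Put $\mathcal Sf(t)=\int_{-\infty}^te^{-\delta_-(t-u)}f(u)\,du$, so that $\delta_-\mathcal S$ is an averaging operator. Inside probabilities and expectations, a stationary process with no time argument is evaluated at time $0$. Constants $C$ do not depend on $K$ or on the category.

## 2 Stochastic Model

### 2.1 The Coupled Equation

The limit in [1] is the unique solution of
$$dX_j=(\beta_j-\delta_jX_j)\,dt+\sigma_j\,dW_j-dR,\quad 1\le j\le K,\qquad \min_jX_j=0.\tag{2}$$
Here the $W_j$ are independent Brownian motions, which we take to be two-sided. The continuous scalar process $R$ represents the centered number of matches. Poisson arrivals of rates $\lambda_0n+\beta_j\sqrt n$ lead to $\sigma_j^2=\lambda_0$ for all $j$. Throughout, $0<\delta_-\le\delta_j\le\delta_+$ and at most one $\sigma_j$ vanishes.

Our comparisons rest on an estimate that does not involve $K$.

**Lemma 1.** *Let $\Delta,f$ be locally bounded measurable $\mathbb R^K$-valued functions. Suppose each $\Delta_j-\Delta_k$ is locally absolutely continuous with derivative $(f_j-\delta_j\Delta_j)-(f_k-\delta_k\Delta_k)$. Then, for $t\ge t_0$,*
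$$\operatorname{osc}\Delta(t)\le e^{-\delta_-(t-t_0)}\operatorname{osc}\Delta(t_0)+\int_{t_0}^te^{-\delta_-(t-u)}\big(\delta_+\operatorname{gap}\Delta+\operatorname{osc}f\big)(u)\,du.$$
*If $\Delta$ is random and $\sup_{t\in\mathbb R}E|\Delta(t)|_\infty<\infty$, then $\operatorname{osc}\Delta\le\mathcal S(\delta_+\operatorname{gap}\Delta+\operatorname{osc}f)$ almost surely.*

For a nonempty set $A$ of categories, the *$A$-system* is (2) with the constraint replaced by $\min_{j\in A}X_j=0$. Coordinates outside $A$ may be negative and do not affect $R$. Given a real number $r$, define independent stationary Ornstein–Uhlenbeck processes and their negated minimum by
$$Y_j(t)=\frac{r+\beta_j}{\delta_j}+\sigma_j\int_{-\infty}^te^{-\delta_j(t-u)}dW_j(u),\qquad M^A=-\min_{j\in A}Y_j.$$

**Proposition 2.** *The $A$-system has a stationary ergodic solution $X^A$, jointly stationary with the Brownian increments. The process $D^A=X^A-Y$ depends only on $(W_j)_{j\in A}$, and*
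$$|D^A-M^A\mathbf 1|_\infty\le\operatorname{osc}D^A\le\delta_+\mathcal S|M^A|.\tag{3}$$
*Write $X=X^{\{1,\dots,K\}}$. From any initial state of (2), the fraction of time that coordinate $i$ is zero converges almost surely to $p_i:=P(X_i=0)$. Moreover $\sum_ip_i=1$.*

### 2.2 Asymptotic Framework

We let $K\to\infty$ and allow the parameters to depend on $K$.

**Assumption 1** (Lifetimes). The bounds $0<\delta_-\le\delta_+<\infty$ do not depend on $K$.

**Assumption 2** (Arrivals). All $\sigma_j$ equal $1$, and $\max_j|\beta_j|=o(\sqrt{\log K})$.

Any other common value $\sigma>0$ is reduced to $1$ by dividing $X$ and $\beta$ by $\sigma$. Under these assumptions we take $r$ to be the unique root of
$$\sum_{j=1}^Kq_j=e^{-\gamma},\qquad q_j:=P(Y_j\le0)=\bar\Phi\Big((r+\beta_j)\sqrt{2/\delta_j}\Big).\tag{4}$$
Some $q_j$ is at least $e^{-\gamma}/K$ and some is at most $e^{-\gamma}/K$. Hence $r>0$ for large $K$ and, uniformly in $j$,
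$$\delta_--o(1)\le \frac{r^2}{\log K}\le\delta_++o(1),\qquad q_j=e^{-(1+o(1))r^2/\delta_j}.\tag{5}$$

Put $q_j(y)=P(Y_j\le y)$ and $y_0=r/(4\delta_+)$. The function $\log q_j(y)$ is concave. By Mills' ratio, its derivative is $2(r+\beta_j-\delta_jy)+O(1/r)$ for $y\le y_0$. Let $\theta_j\sim2r$ be the derivative at zero. For large $K$,
$$q_j(y)\le q_je^{\theta_jy}\ \ (y\in\mathbb R),\qquad (\log q_j)'(y)\ge r\ \ (y\le y_0),\qquad \frac{q_j(z/2r)}{q_j}\to e^z.\tag{6}$$
The limit is uniform in $j$ and locally uniform in $z$.

## 3 The Decay of Stickiness

Let $Z_i=X_i-\min_{j\ne i}X_j$, so that $p_i=P(Z_i\le0)$.

**Theorem 3.** *Under Assumptions 1–2, as $K\to\infty$ and uniformly in $i$,*
$$p_i=(1+o(1))\,e^{\gamma}\,\bar\Phi\Big((r+\beta_i)\sqrt{2/\delta_i}\Big).\tag{7}$$
*More generally, $P(Z_i\le z/2r)\sim e^{\gamma+z}q_i$ uniformly in $i$, for each fixed $z\in\mathbb R$. Furthermore,*
$$E\max_j\big|X_j-(Y_j-\min_kY_k)\big|=o(1/r).\tag{8}$$

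By (8), the stationary vector is close to independent Gaussian variables measured from their minimum. This alone does not give (7), which concerns events of polynomially small probability.

**Corollary 4.** *Let Assumptions 1–2 hold.*

*(a) Uniformly in $i$, $\;K^{-\delta_+/\delta_i-o(1)}\le p_i\le K^{-\delta_-/\delta_i+o(1)}$.*

*(b) Suppose all drifts vanish and $\delta_2=\dots=\delta_K=\alpha\delta_1$, with $\alpha>0$ fixed. Then*
$$p_1\sim\alpha^{-1/2}\big(4\pi e^{-2\gamma}\log K\big)^{(\alpha-1)/2}K^{-\alpha}.$$
*Thus both bounds in (a) are attained, and every positive exponent occurs for a suitable interval $[\delta_-,\delta_+]$.*

*(c) Suppose the pairs $(\beta_j,\delta_j)$, $j\ge1$, are i.i.d. and bounded, and $\delta_+$ is the top of the support of $\delta_j$. For almost every parameter sequence, $p_i=K^{-\delta_+/\delta_i+o(1)}$ for every $i$.*

*Proof.* Part (a) follows from (5) and (7).

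For (b), put $h=r\sqrt{2/\delta_2}$. Then $\bar\Phi(h)\sim e^{-\gamma}/K$, so $h^2\sim2\log K$ and $e^{-h^2/2}\sim e^{-\gamma}\sqrt{4\pi\log K}/K$. Apply Mills' ratio to $p_1\sim e^\gamma\bar\Phi(h\sqrt\alpha)$.

For (c), fix a small $\zeta>0$. A positive fraction of the categories have $\delta_j\ge\delta_+-\zeta$, and one of these has $q_j=O(1/K)$. By (5), $r^2\ge(\delta_+-\zeta-o(1))\log K$. Hence $r^2\sim\delta_+\log K$, and (5) and (7) give the claim. ∎

The simulations in [1] draw abandonment rates from $[0.01,1]$. With uniform draws, the long-run exponents in (c) range from $1$ to $100$. Within the same interval, (b) gives a queue with stickiness $K^{-1/100+o(1)}$.

### 3.1 Removing One Constraint

Fix $i$, and let $\tilde X=X^A$ with $A=\{1,\dots,K\}\setminus\{i\}$. Put $F=-D_i^A$. Then
$$\tilde X_i=Y_i-F,$$
and the processes $Y_i$ and $F$ are independent by Proposition 2. The next lemma does not need Assumption 2.

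**Lemma 5.** *Almost surely, $|Z_i-\tilde X_i|\le\delta_+\mathcal S(\tilde X_i^-\wedge Z_i^-)$.*

### 3.2 The Effect of the Other Queues

Let $\mathcal G$ be the Gumbel variable for which $e^{-\gamma-\mathcal G}$ is standard exponential. Then $E\mathcal G=0$ and $Ee^{-\mathcal G}=e^\gamma$.

**Lemma 6.** *Let Assumptions 1–2 hold, and let $A$ omit at most one category. Write $M=M^A$ and $D=D^A$. Then $2rM\Rightarrow\mathcal G$. For large $K$, $Ee^{r|M|}\le C$, and $Ee^{\Lambda rM^-}\le C_\Lambda$ for every fixed $\Lambda>0$. Moreover $rE|D-M\mathbf 1|_\infty\to0$.*

**Lemma 7.** *Under Assumptions 1–2, the following hold uniformly in $i$ for large $K$.*

*(a) There is a constant $\epsilon\in(0,1/(4\delta_+)]$ such that $P(F>y)\le Ce^{-6ry}$ for $0\le y\le\epsilon r$.*

*(b) For each fixed $x>0$, $\;P(F>xr)\le\exp(-(2x-o(1))r^2)$.*

### 3.3 Proof of Theorem 3

Statement (8) is part of Lemma 6. For the rest, it suffices to consider an arbitrary sequence $i=i(K)$.

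*Step 1: large values of $F$ are negligible.* We claim that, for some $c_0>0$ and all large $K$,
$$P(\tilde X_i\le1,\ F>\epsilon r)\le q_ie^{-c_0r^2}.\tag{9}$$
Let $\psi(x)=2x+((1-\delta_ix)^+)^2/\delta_i$. By independence, Lemma 7(b) and the Gaussian tail bound,
$$P\big(\tilde X_i\le1,\ xr<F\le(x+\zeta)r\big)\le\exp\big(-r^2(\psi(x)-2\zeta-o(1))\big).$$
The function $\psi$ is nondecreasing on $[0,\infty)$, and $\psi(\epsilon)=1/\delta_i+\delta_i\epsilon^2$. Cover $[\epsilon,1/\delta_-]$ by finitely many intervals of length $\zeta=\delta_-\epsilon^2/4$, and bound $P(F>r/\delta_-)$ by Lemma 7(b). Comparison with (5) gives (9).

*Step 2: the unconstrained queue.* Lemma 7(a) gives
$$E[e^{5rF^+};F\le\epsilon r]\le C.\tag{10}$$
By independence and (9),
$$\frac{P(\tilde X_i\le z/2r)}{q_i}=E\Big[\frac{q_i(F+z/2r)}{q_i};F\le\epsilon r\Big]+o(1).$$
The integrand is bounded in $L^2$ by (6) and (10). Also $2rF\Rightarrow-\mathcal G$ by Lemma 6. Therefore
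$$P(\tilde X_i\le z/2r)/q_i\to Ee^{z-\mathcal G}=e^{\gamma+z}.\tag{11}$$

*Step 3: the feedback from queue $i$.* We show that, for each $\zeta>0$,
$$P(\mathcal S\tilde X_i^->\zeta/r)=o(q_i).\tag{12}$$
Write $\tilde X_i^-=U+U'$, where $U=\tilde X_i^-1_{\{F\le\epsilon r\}}$. For fixed $m$, (3) and Lemma 6 give $\|\tilde X_i\|_m=O(r)$. By (9) and Hölder's inequality with $m$ large,
$$EU'\le Cr(q_ie^{-c_0r^2})^{1-1/m}=o(q_i/r).$$

For $U$ we use Gaussian hypercontractivity [10] in its two-function form. If $(\xi,\xi')$ is Gaussian with correlation $\rho\in[0,1]$, then $E[f(\xi)g(\xi')]\le\|f(\xi)\|_{1+\rho}\|g(\xi')\|_{1+\rho}$.

For $y\le y_0$ and $t\ge0$, (6) gives $q_i(y-t)\le e^{-rt}q_i(y)$. Hence
$$\|(y-Y_i)^+\|_{1+\rho}\le Cr^{-1}q_i(y)^{1/(1+\rho)}\le Cr^{-1}q_i^{1/(1+\rho)}e^{5ry^+/2}.$$
Condition on the process $F$ and take $\rho=e^{-\delta_i|t|}$. The Cauchy–Schwarz inequality and (10) then give
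$$E[U(0)U(t)]\le Cr^{-2}q_i^{2/(1+\rho)}\le Cr^{-2}q_i^{\,1+\tanh(\delta_-|t|/2)}.$$
Since $q_i\to0$, dominated convergence gives $E(\mathcal SU)^2=o(q_i/r^2)$. Markov's inequality, applied to $(\mathcal SU)^2$ and to $\mathcal SU'$, proves (12).

By Lemma 5, (11) and (12), every limit point of $P(Z_i\le z/2r)/q_i$ lies in $[e^{\gamma+z-\zeta},e^{\gamma+z+\zeta}]$ for every $\zeta>0$. Let $\zeta\downarrow0$. The case $z=0$ is (7). ∎

## 4 Where the Decay Law Fails

A manager may try to protect one queue by oversupplying it or by making its deliveries more regular. Fix $a>0$ and $b,s\ge0$, and consider (2) with
$$(\beta_1,\sigma_1^2,\delta_1)=(b\sqrt{\log K},\,s,\,a),\qquad(\beta_j,\sigma_j^2,\delta_j)=(0,1,1)\quad(j\ge2).\tag{13}$$
The rule $p_1\approx P(Y_1\le0)$ of Theorem 3 would predict the exponent
$$\kappa_0=\frac{(1+b)^2}{as},$$
read as $\infty$ when $s=0$. To state the true exponent, put $c=(1+b)/a$ and, for $T>0$,
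$$\mu(T)=(a-1)\int_0^Te^{-au}\Big(1-\frac{\cosh(u-T/2)}{\cosh(T/2)}\Big)du,$$
$$v(T)=(a-1)^2\int_0^T\!\!\int_0^Te^{-a(u+w)}\,\frac{\sinh(u\wedge w)\sinh(T-u\vee w)}{\sinh T}\,du\,dw.$$

**Theorem 8.** *In the system (13), $-\log p_1/\log K\to\kappa$. If $a\le1$, then $\kappa=\kappa_0$. If $a>1$, then*
$$\kappa=\inf_{T>0}\Big\{\tanh\frac T2+\frac{(c+\mu(T))^2}{s/a+2v(T)}\Big\}.\tag{14}$$

Let $a>1$ and $\varrho=(a-1)/(a+1)$. As $T\to\infty$, we have $\mu(T)\to\varrho/a$ and $2v(T)\to\varrho^2/a$. The two ends of the infimum therefore give
$$\kappa\le\min\Big\{\kappa_0,\ 1+\frac{(1+b+\varrho)^2}{a(s+\varrho^2)}\Big\}.$$

**Example 1.** Take $a=3$.

- If $s=1$ and $b=6$, then $\kappa\le16<49/3=\kappa_0$. So $o(\sqrt{\log K})$ cannot be replaced by $O(\sqrt{\log K})$ in Assumption 2.
- If $s=1/12$ and $b=0$, then $\kappa\le13/4<4=\kappa_0$. So the rule does not extend to unequal variances.
- If $s=b=0$, then $p_1\ge K^{-4-o(1)}$, although category 1 has no noise. For $a\le1$, the same noiseless supply makes $p_1$ smaller than every power of $K$.

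The proof identifies the cause. Another category stays empty for a time $T$, and the remaining queues accumulate extra stock. Category 1 loses its extra stock fastest. When the shortage ends, the others support a burst of matches that exhausts it.

The kernel in $v(T)$ is at most $\frac12\tanh(T/2)$, so $2v(T)\le(1-1/a)^2\tanh(T/2)$. The fraction in (14) is at least $\kappa_0-2v(T)(1+b)^2/s^2$ when $s>0$. Hence $\kappa=\kappa_0$ whenever $s\ge(1+b)(1-1/a)$, in agreement with Theorem 3.

## 5 The Queueing System

Let $Q^n$ be the stationary matching queue with independent Poisson arrivals of rates $n+\beta_j\sqrt n$ and exponential lifetimes of rates $\delta_j$. The limit theorem in [1] keeps $K$ fixed. Lemma 1 lets us take both limits together.

**Theorem 9.** *Let Assumptions 1–2 hold, with $K=K_n\to\infty$ and $\log K=o(n^{1/5})$. Then $P(Q_i^n=0)\sim e^\gamma q_i$ uniformly in $i$.*

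In this range, Corollary 4 therefore applies to the queue itself.

## 6 Conclusion

Under Assumptions 1–2, long-run stickiness decays polynomially in the number of categories, with exponents determined by the abandonment rates. The best general upper bound is $K^{-\delta_-/\delta_++o(1)}$. With a large drift or a small variance, a highly perishable category can be emptied more often by shortages elsewhere than by its own noise.

We have found the exponent in that regime only for one exceptional category, and only for the limiting equation. We do not claim that the power $1/5$ in Theorem 9 is optimal.

## Appendix A Proofs

### A.1 Proof of Lemma 1

The function $\operatorname{osc}\Delta$ is a maximum of finitely many locally absolutely continuous functions. At almost every time its derivative is that of $\Delta_j-\Delta_k$, where $\Delta_j$ is a largest coordinate and $\Delta_k$ a smallest. Let $y$ be the point of $[\Delta_k,\Delta_j]$ nearest to $0$. The derivative equals
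$$-\delta_j(\Delta_j-y)-\delta_k(y-\Delta_k)+(\delta_k-\delta_j)y+f_j-f_k.$$
This is at most $-\delta_-\operatorname{osc}\Delta+\delta_+\operatorname{gap}\Delta+\operatorname{osc}f$. Integration gives the first claim, and letting $t_0\to-\infty$ gives the second. ∎

### A.2 Proof of Proposition 2

Write $M=M^A$. Start the $A$-system at time $-T$ from $Y(-T)+M(-T)\mathbf 1$. Call the solution $X^T$, and put $D^T=X^T-Y$. Define $B$ by $dB=-dR-r\,dt$ and $B(-T)=M(-T)$. Then $dD_j^T=-\delta_jD_j^T\,dt+dB$, and the system is equivalent to
$$D_j^T=B-\mathcal K_jB,\qquad B=\max_{j\in A}(\mathcal K_jB-Y_j),\qquad \mathcal K_jB(t):=\delta_j\int_{-T}^te^{-\delta_j(t-u)}B(u)\,du.\tag{15}$$
On a bounded interval, the map defining $B$ is monotone and a strict contraction in the supremum norm. So $B$ and $D^T$ are determined by $(Y_j)_{j\in A}$.

By (1), $\operatorname{gap}D^T\le|M|$ and $\operatorname{gap}(D^T-M\mathbf 1)=0$. Lemma 1 gives (3) for $D^T$. The difference of two solutions has gap zero by (1). Hence, for $T'>T$ and $t\ge-T$,
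$$|X^{T'}(t)-X^T(t)|_\infty\le e^{-\delta_-(t+T)}\operatorname{osc}D^{T'}(-T)\le\delta_+e^{-\delta_-(t+T)}\mathcal S|M|(-T).\tag{16}$$
The right side is the tail of an almost surely convergent integral. Thus $X^T$ converges locally uniformly to a solution $X^A$ satisfying (3). The construction commutes with time shifts of the Brownian increments, which gives stationarity and ergodicity.

For $j\ne k$, the semimartingale $X_j-X_k$ has quadratic variation of rate $\sigma_j^2+\sigma_k^2>0$. By the occupation time formula and stationarity, $P(X_j=X_k)=0$. Therefore $\sum_ip_i=1$ and $P(Z_i=0)=0$. Any other solution approaches $X$ exponentially fast, by Lemma 1. Apply the ergodic theorem to $\{Z_i\le\pm\zeta\}$ and let $\zeta\downarrow0$ to obtain its long-run fraction. ∎

### A.3 Proof of Lemma 5

Put $\Delta=X-\tilde X$. Applying (1) to the full index set gives $\operatorname{gap}\Delta\le\tilde X_i^-$. Applying it to $A$ gives $\operatorname{gap}\Delta\le\min_AX=Z_i^-$. Also
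$$Z_i-\tilde X_i=\Delta_i-(\min_AX-\min_A\tilde X),$$
which has absolute value at most $\operatorname{osc}\Delta$ by (1). Apply Lemma 1 with $f=0$. ∎

### A.4 Proof of Lemma 6

By (4)–(6),
$$P(2rM\le z)=\prod_{j\in A}\big(1-q_j(-z/2r)\big)\to\exp(-e^{-\gamma-z}).$$
For large $K$ we have $\sum_Aq_j\ge1/2$, so (6) also gives
$$P(M>y)\le e^{-3ry/2}\quad(y\ge0),\qquad P(M<-y)\le\exp(-e^{ry}/2)\quad(0\le y\le y_0).\tag{17}$$
Since $M^-\le|Y_j|$ for any $j\in A$, the Cauchy–Schwarz inequality yields
$$E[e^{\Lambda rM^-};M^->y_0]\le\exp\big(O(r^2)-e^{ry_0}/4\big)\to0.$$
These bounds prove the moment estimates.

Fix $t\ne0$ and $z,z'\in\mathbb R$. The average of $Y_j(0)$ and $Y_j(t)$ has the same mean as $Y_j$, and its variance is smaller by the factor $(1+e^{-\delta_j|t|})/2$. Thus, uniformly in $j$,
$$P\big(Y_j(0)\le-z/2r,\ Y_j(t)\le-z'/2r\big)=o(q_j).$$
Taking products over $j$ shows that $2rM(0)$ and $2rM(t)$ converge jointly to independent copies of $\mathcal G$. Since $E\mathcal G=0$, uniform integrability gives $r^2E[M(0)M(t)]\to0$. By dominated convergence, $N=\mathcal SM$ satisfies $r^2EN^2\to0$.

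Now put $\Delta_j=D_j-M+\delta_jN$. Since $N'=M-\delta_-N$, Lemma 1 applies with $f_j=\delta_j(\delta_j-\delta_-)N$. Also $\operatorname{gap}\Delta\le\delta_+|N|$, because $\operatorname{gap}(D-M\mathbf 1)=0$. Hence
$$|D-M\mathbf 1|_\infty\le\operatorname{osc}D\le\delta_+|N|+C\mathcal S|N|,$$
and the right side has expectation $o(1/r)$. ∎

### A.5 Proof of Lemma 7

Here $A$ omits $i$, $M=M^A$, and sums run over $j\in A$.

*(a)* Put $\Lambda=18\delta_+$ and $\eta=1/(8\Lambda)$. By (3), $F\le F_1+F_2$, where
$$F_1=M^-+\delta_+\mathcal SM^-+\delta_+\sum_j\mathcal S(Y_j^-\wedge\eta r),\qquad F_2=\delta_+\mathcal S(M-\eta r)^+.$$
By (17), $P(F_2>1/r)\le rEF_2\le Ce^{-\eta r^2}$.

Let $V(y)=\Lambda r(y^-\wedge\eta r)$, so that $V\le r^2/8$, and let $f(y)=1+e^{-ry}$. For large $K$, the generator $L_j$ of $Y_j$ satisfies
$$L_jf(y)\le(-r^2/4+r\delta_jy)e^{-ry}.$$
For $y\le0$ we have $f\le2e^{-ry}$, so $(L_j+V)f\le0$. For $0<y\le y_0$ the same inequality holds because $V=0$. For $y>y_0$, $(L_j+V)f\le\delta_+rye^{-ry}=o(1)$ uniformly. Hence $(L_j+V)f\le\delta_-f/2$ everywhere, and Itô's formula gives
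$$E_y\exp\int_0^tV(Y_j(u))\,du\le e^{\delta_-t/2}f(y).$$

Apply the identity $e^{\int_{-\infty}^0g}-1=\int_{-\infty}^0g(u)e^{\int_u^0g}\,du$ to $g(u)=e^{\delta_-u}V(Y_j(u))$. The Markov property gives
$$Ee^{\mathcal SV(Y_j)}-1\le\frac2{\delta_-}E[V(Y_j)f(Y_j)]\le Cq_j.$$
The last step uses $P(Y_j^->y)\le q_je^{-3ry/2}$. By independence, $E\exp\sum_j\mathcal SV(Y_j)\le C$.

Lemma 6 and Jensen's inequality control the first two terms of $F_1$. Hölder's inequality with three equal exponents then yields $Ee^{6rF_1}\le C$. Thus
$$P(F>y)\le Ce^{-6ry}+Ce^{-\eta r^2},$$
and (a) holds with $\epsilon=\min\{\eta/6,\,1/(4\delta_+)\}$.

*(b)* Fix $0<\zeta<\min\{1,x/2\}$. Jensen's inequality and Lemma 6 give $Ee^{r\delta_-\mathcal S|M|}\le C$. By (16), we can choose $T$ independent of $K$ such that
$$P(|F+D_i^T(0)|>\zeta r)\le Ce^{-2xr^2}.$$
Shift $[-T,0]$ to $[0,T]$. By (15), the terminal value of $-D_i^T$ is at most $\sup_{[0,T]}B^++B^-(T)$.

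Equation (15) also gives $B^-(t)\le M^-(t)+\delta_+\int_0^tB^-$. By Gronwall's inequality, $B^-(T)\le M^-(T)+C\int_0^TM^-$. Lemma 6 with $\Lambda$ large and Jensen's inequality give $P(B^-(T)>\zeta r)\le Ce^{-2xr^2}$.

To bound $B$ from above, we regulate each category separately. Let $H_j\ge0$ solve
$$dH_j=(r+\beta_j+\delta_j-\delta_jH_j)\,dt+dW_j+d\ell_j,\qquad H_j(0)=(Y_j(0)+1)^+.$$
Here $\ell_j$ is continuous and nondecreasing, increases only when $H_j=0$, and starts from $(Y_j(0)+1)^-$. The $\ell_j$ are independent, and $H_j=Y_j+1+\ell_j-\mathcal K_j\ell_j$. Set
$$\hat B(t)=1+\delta_+t+\sum_j\ell_j(t).$$
The function $g(t)=1+\delta_+t$ satisfies $g-\mathcal K_jg\ge1$, and $\ell_k\ge\mathcal K_j\ell_k$ for every $k$. So $\hat B-\mathcal K_j\hat B+Y_j\ge H_j\ge0$. Iterating the monotone contraction in (15) from $\hat B$ gives $B\le\hat B$.

Let $\theta=(2-\zeta)r$, $\theta'=\theta/(1+\zeta)$ and $\phi(y)=\zeta+e^{-\theta y}$. Then $\phi'(0)+\theta'\phi(0)=0$. For large $K$ and $y\ge0$,
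$$\tfrac12\phi''+(r+\beta_j+\delta_j-\delta_jy)\phi'\le\delta_+\theta ye^{-\theta y}\le(\delta_+/\zeta)\phi.$$
Hence $\phi(H_j(t))\exp(\theta'\ell_j(t)-\delta_+t/\zeta)$ is a supermartingale. Let $\tau=\inf\{t\ge0:Y_j(t)\le-1\}$. The regulator does not increase before $\tau$, so
$$Ee^{\theta'\ell_j(T)}\le1+CE[e^{\theta'\ell_j(0)};\tau\le T]\le1+CP(\tau\le T)+Cq_j.$$
The last term comes from (6), since $\theta'/\theta_j$ stays bounded away from $1$.

Started at or below $-1$, the process $Y_j$ has nonpositive mean for a time $1/(2r)$ when $K$ is large. During that period it spends expected time at least $1/(4r)$ below zero. The strong Markov property gives $P(\tau\le T)\le4r(T+1)q_j$. Multiplying over $j$, we obtain $Ee^{\theta'\hat B(T)}\le e^{Cr}$. Therefore
$$P(F>xr)\le Ce^{-2xr^2}+\exp\big(Cr-\theta'(x-2\zeta)r\big).$$
Let $K\to\infty$ and then $\zeta\downarrow0$. ∎

### A.6 Proof of Theorem 8

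Take $i=1$ and $A=\{2,\dots,K\}$, and choose $r$ by $K\bar\Phi(\sqrt2\,r)=e^{-\gamma}$. Then $r^2\sim\log K$. The estimates of Lemma 6 for $M=M^A$ apply, because $M$ does not involve category 1.

*Step 1: reduction to independent paths.* By (15), $D_j^A=M$ for $j\in A$. Hence $D_1^A-M$ has derivative $-a(D_1^A-M)-(a-1)M$. Put
$$x_j(u)=1-\frac{Y_j(-u)}r,\qquad g=\max_{j\in A}x_j-1,\qquad\Psi(g)=(a-1)\int_0^\infty e^{-au}g(u)\,du-g(0).$$
Thus $g(u)=M(-u)/r$, and
$$\tilde X_1(0)/r=c+o(1)-\varsigma\xi-\Psi(g).\tag{18}$$
Here $o(1)$ is deterministic, $\varsigma^2=s/(2a)$, and $\xi\sim N(0,r^{-2})$ is independent of the $x_j$.

Lemma 5 and Markov's inequality give
$$p_1\le P(\tilde X_1\le1)+CE\tilde X_1^-,\qquad P(\tilde X_1\le-1)\le CEZ_1^-.$$
For fixed $m$, both $\|\tilde X_1\|_m$ and $\|Z_1\|_m$ are $O(r)$. Hence $E\tilde X_1^-\le CrP(\tilde X_1\le0)^{1-1/m}$ and $EZ_1^-\le Crp_1^{1-1/m}$. It therefore suffices to prove
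$$P(\tilde X_1\le1)\le K^{-\kappa+o(1)},\qquad P(\tilde X_1\le-1)\ge K^{-\kappa-o(1)}.\tag{19}$$
When $\kappa=\infty$, this means that the first probability is smaller than every power of $K$.

Suppose $a\le1$. Then $\Psi(g)\le g^-(0)+\int_0^\infty e^{-au}g^-(u)\,du$. By Lemma 6, this exceeds any fixed $\zeta>0$ with probability smaller than every power of $K$. Also $\Psi(g)\to0$ in probability. So (19) follows from (18), independence and the Gaussian tail of $\xi$, with $\kappa=c^2/(2\varsigma^2)=\kappa_0$.

*Step 2: the cost of a path.* From now on $a>1$. We use the generalized Schilder theorem [11, Section 3.4]. If $\chi$ is a centered Gaussian element of a separable Banach space, then $\chi/r$ satisfies a large deviation principle with speed $r^2$. Its good rate function is half the squared Cameron–Martin norm.

Take the space of continuous functions on $\mathbb R$ for which $e^{-|u|/2}x(u)$ vanishes at infinity, with norm $\|x\|=\sup_ue^{-|u|/2}|x(u)|$. On it, $|\Psi(x)|\le2\|x\|$. The process $rx_j$ has covariance $e^{-|u-w|}/2$, so the rate function is
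$$I(x)=\tfrac12\int_{\mathbb R}(\dot x^2+x^2),\qquad x\in H^1(\mathbb R).$$
Each half-line ending at $u$ contributes at least $x(u)^2/2$ to $I(x)$.

Let $\chi_T(u)=\cosh(u-T/2)/\cosh(T/2)$. Any $\hat g\in H_0^1[0,T]$ can be written on $[0,T]$ as $\chi_T-1+h$ with $h\in H^1_0[0,T]$. Extend $\hat g$ and $h$ by zero. Since $\chi_T''=\chi_T$,
$$\tfrac12\int_0^T\big(\dot{\hat g}^2+(1+\hat g)^2\big)=\tanh\frac T2+\tfrac12\|h\|_{H^1}^2,\qquad\Psi(\hat g)=\Psi(h)-\mu(T).\tag{20}$$
The kernel in $v(T)$ is the Dirichlet Green function of $1-d^2/du^2$ on $[0,T]$. So $\Psi$ has norm $\sqrt{v(T)}$ on $H_0^1[0,T]$, and for $y\ge0$,
$$\min\Big\{\tfrac12z^2+\tfrac12\|h\|_{H^1}^2:\ \varsigma z+\Psi(h)\ge y\Big\}=\frac{y^2}{s/a+2v(T)}.\tag{21}$$

*Step 3: the lower bound.* Fix $T,\zeta>0$, and let $(z^*,h^*)$ attain (21) for $y=c+\mu(T)+\zeta$. Let $x^*$ equal $\chi_T+h^*$ on $[0,T]$, $e^u$ for $u<0$, and $e^{T-u}$ for $u>T$. Then
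$$I(x^*)=1+\tanh(T/2)+\tfrac12\|h^*\|_{H^1}^2>1.$$
Let $\mathcal O$ be the open ball of radius $\eta$ about $x^*$. For small $\eta$, lower semicontinuity of $I$ gives $KP(x_j\in\mathcal O)\to0$.

Let $E_j$ be the event that:

- $x_j\in\mathcal O$ and $|\xi-z^*|<\eta$;
- no other path lies in $\mathcal O$;
- $g_j:=\max_{k\in A\setminus\{j\}}x_k-1$ satisfies $|g_j(0)|+\int_0^\infty e^{-au}|g_j(u)|\,du<\eta$.

The last two conditions are independent of the first. Their probability tends to one, since $E|g_j(u)|\to0$ by the usual asymptotics of Gaussian maxima. The $E_j$ are disjoint, so
$$P\Big(\bigcup_jE_j\Big)\ge K^{1-I(x^*)-(z^*)^2/2-o(1)}.$$
On $E_j$ we have $g(0)\le\eta$. Using $g\ge x_j-1$ on $[0,T]$ and $g\ge g_j$ afterwards, we get $\Psi(g)\ge\Psi(h^*)-\mu(T)-C\eta$. For small $\eta$ and large $K$, (18) gives $\tilde X_1\le-1$. Let $\zeta\downarrow0$ and optimize over $T$.

*Step 4: the upper bound.* Fix $0<\zeta<c/4$. Call $j$ *active* if $\|(x_j-1)^+\|\ge\zeta$. This is a closed condition that forces $I\ge(1+\zeta)^2$, so it has probability at most $K^{-1-\zeta}$ for large $K$. The set $J$ of active indices therefore satisfies $P(|J|\ge k_0)\le K^{-k_0\zeta}$. Fix an integer $k_0>\kappa/\zeta$.

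Put $g_J=\max_{j\in J}(x_j-1)^+$, with $g_\emptyset=0$. Then $\|g^+-g_J\|\le\zeta$ and $\Psi(g)\le\Psi(g^+)+g^-(0)$. The event $g^-(0)>\zeta$ has probability smaller than every power of $K$. Outside it, $\tilde X_1\le1$ implies
$$\varsigma\xi+\Psi(g_J)\ge c-4\zeta.\tag{22}$$
There are at most $K^k$ sets $J$ of size $k$. By the large deviation upper bound for each $k<k_0$, it remains to bound $z^2/2+\sum_{j\in J}(I(x_j)-1)$ from below. Here the $x_j$ are active $H^1$ paths satisfying (22) with $\xi=z$.

An active path costs at least $1/2$ before its first visit to level $1$, and at least $1/2$ after its last. Hence
$$\sum_{j\in J}(I(x_j)-1)\ge\tfrac12\int_{\{g_J>0\}}\big(\dot g_J^2+(1+g_J)^2\big).\tag{23}$$
Restrict $g_J$ to $[0,\infty)$ and replace it by $(g_J-g_J(0))^+$. This does not increase the right side of (23). It does not decrease $\Psi$, because $(a-1)/a<1$.

Next translate the positive excursions to the left, in order, so as to remove the time spent at zero. This preserves the right side of (23). It does not decrease $\Psi$, because $e^{-au}$ is decreasing. The result is some $\hat g\in H_0^1[0,T]$, where $T<\infty$ is the total length of the excursions.

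By (20)–(22), the total cost is at least
$$\tanh\frac T2+\frac{(c+\mu(T)-4\zeta)^2}{s/a+2v(T)}\ge(1-4\zeta/c)^2\kappa.$$
The case $T=0$ is covered by the limit $T\downarrow0$. Letting $\zeta\downarrow0$ completes the proof of (19). ∎

### A.7 Proof of Theorem 9

The queues are dominated by infinite-server queues, and the empty state is reachable from every state. So the chain has a unique stationary law, with all moments finite. Run it in stationarity on $\mathbb R$. Put $h=n^{-1/2}$ and $\hat Q=hQ^n$. Then
$$d\hat Q_j=(\beta_j-\delta_j\hat Q_j)\,dt+d\hat A_j-d\hat L_j-d\hat R.$$
Here $\hat A_j$ and $\hat L_j$ are the compensated arrival and abandonment counts multiplied by $h$, and $\hat R$ is common to all $j$. Let $m$ be the least even integer with $m\ge\log K$. Then $m\asymp r^2$.

We use the Komlós–Major–Tusnády approximation [12, Section 7.5]. For $\lambda\ge2$, a unit Poisson process $\Pi$ can be coupled with a Brownian motion $W$ so that
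$$P\Big(\sup_{t\le\lambda}|\Pi(t)-t-W(t)|>C\log\lambda+x\Big)\le Ce^{-x/C}.$$
Apply it independently to each arrival process on each unit interval. This constructs independent Brownian motions $W_j$, and we let $X$ be driven by them. Define
$$\alpha_j(t)=\int_{-\infty}^te^{-\delta_j(t-u)}d(\hat A_j-W_j)(u),\qquad\eta_j(t)=\int_{-\infty}^te^{-\delta_j(t-u)}d\hat L_j(u).$$
Integration by parts on each unit interval gives $\|\alpha_j(t)\|_m\le Ch(m+\log n)$. This includes the error $O(h|\beta_j|\sqrt m)$ from replacing the variance $1+h\beta_j$ by $1$.

The stationary process $\eta_j$ has finite moments, and it has compensated jumps of size $h$ at rate $\delta_j\hat Q_j/h$. Since $E\eta_j^m$ is constant in time,
$$mE\eta_j^m=h^{-1}E\big[\hat Q_j\big((\eta_j+h)^m-\eta_j^m-mh\eta_j^{m-1}\big)\big]\le\tfrac12m^2h\,\|\hat Q_j\|_m(\|\eta_j\|_m+h)^{m-2}.$$
Considering separately the case $\|\eta_j\|_m\ge mh$, we obtain $\|\eta_j\|_m\le mh+(2mh\|\hat Q_j\|_m)^{1/2}$.

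Put $\omega=\alpha-\eta$ and apply Lemma 1 to $\hat Q-X-\omega$, with $f=0$. Since $\operatorname{gap}(\hat Q-X)=0$,
$$|\hat Q-X|_\infty\le\operatorname{osc}(\hat Q-X)\le2|\omega|_\infty+\delta_+\mathcal S|\omega|_\infty.$$
Let $\varepsilon=\sup_t\|\operatorname{osc}(\hat Q-X)(t)\|_m$, which is finite. By (3) and Lemma 6, $\|X_j\|_m\le C(r+\sqrt m+m/r)\le Cr$. A maximum over $K$ coordinates costs at most a factor $K^{1/m}\le e$ in $L^m$. Hence
$$\varepsilon\le Ch(m+\log n)+C\sqrt{mh(r+\varepsilon)},$$
and so
$$r\varepsilon\le Ch(r^3+r\log n)+C\sqrt{r^5h}\to0.$$

For fixed $\zeta>0$, Markov's inequality now gives
$$P\big(\operatorname{osc}(\hat Q-X)>\zeta/2r\big)\le(2r\varepsilon/\zeta)^m=o(\min_iq_i),$$
because $\min_iq_i\ge K^{-C}$. Finally, $Q_i^n=0$ exactly when $\hat Q_i-\min_{j\ne i}\hat Q_j\le0$, and this difference is within $\operatorname{osc}(\hat Q-X)$ of $Z_i$. Apply Theorem 3 with $z=\pm\zeta$ and let $\zeta\downarrow0$. ∎
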